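\documentclass{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{lemma}[equation]{Lemma}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\newcommand{\dpp}{\tilde d_{\mathcal A,p}}
\newcommand{\dinf}{\tilde d_{\mathcal A,\infty}}
\newcommand{\GH}{\mathcal{GH}}
\newcommand{\dgh}{d_{\mathcal{GH}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Sur}{\mathrm{Sur}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Map}{\mathrm{Map}}
\renewcommand{\theenumi}{\alph{enumi}}

\begin{document}

\title{A short proof of the triangle inequality for relaxed Gromov-Hausdorff distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
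The Gromov-Hausdorff distance between finite metric spaces admits semidefinite relaxations. These were introduced by Villar, Bandeira, Blumberg and Ward, whose main theorem is a triangle inequality for the relaxed distances. We give a short proof: feasible points are the moments of random matrices, and they are composed by multiplying independent matrices. One argument covers all three relaxations, for every exponent $1\le p\le\infty$ when the spaces have the same size, and for $p=\infty$ when the size of the middle space lies between the other two. The original statement for $p=\infty$ has no condition on the sizes. We show that it is false in that generality, and that for spaces with at least four points our condition is necessary. Finally, we describe two changes to the constraints under which the same proof works for all sizes.
\end{abstract}

\maketitle

\section{Introduction}

The Gromov-Hausdorff distance measures how much a correspondence between two metric spaces must distort their distances. It satisfies the triangle inequality because correspondences can be composed. Since the distance is hard to compute, Villar, Bandeira, Blumberg and Ward~\cite{VBBW} replaced correspondences by the feasible points of a semidefinite program. They considered three feasible sets, and for each of them an $\ell^p$ objective with $1\le p\le\infty$. Their main theorem \cite[Theorem~4.2]{VBBW} states that the triangle inequality survives the relaxation: (a) for $p<\infty$ and spaces of the same size, and (b) for $p=\infty$ and arbitrary finite spaces.

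In this paper we prove the triangle inequality by multiplying two matrices. A feasible point records the first and second moments of a random real matrix $A$, and the whole list of constraints reduces to saying that $\E A$ and $\E[A\otimes A]$ are stochastic matrices of a certain kind (Lemma~\ref{moments}). Both expectations are multiplicative over independent factors. So the product of two independent feasible matrices is feasible, and Minkowski's inequality bounds its cost (Theorem~\ref{triangle}).

This proves part (a) in full. It proves part (b) for spaces $X,Y,W$ in which the size of the middle space $Y$ lies between $|X|$ and $|W|$. We do not prove part (b) as printed, because it is false. The subsets
\[
X=\{0,1,30,40\},\qquad Y=\{0,30,40\},\qquad W=\{0,30,31,40\}
\]
of the real line are a counterexample for both of the relaxations that allow different sizes. Among sizes at least four, there is a counterexample for every triple that our theorem excludes (Proposition~\ref{sharp}). Corollary~\ref{repair} recovers the unrestricted statement for two modified programs.

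The closest earlier argument is that of~\cite{VBBW}. The second moments of our product form the composite matrix used there, and what we simplify is the proof that this matrix is feasible and has small cost; see Remark~\ref{compare}. The separate ingredients are known. Realizing a feasible point by a Gaussian vector is standard in the rounding of semidefinite programs~\cite{Luo}. Reading it as a transition matrix on pairs, or as a completely positive map, is standard for relaxations of graph homomorphism and isomorphism~\cite{OP,MRV}. Minkowski's inequality along glued couplings is the usual route to the triangle inequality for the Gromov-Wasserstein distance \cite[Theorem~5.1]{Mem11}, and closure under matrix products underlies the graph pseudometrics of~\cite{BI}. Semidefinite relaxations with prescribed marginals were later studied in~\cite{CNKS}. Triangle inequalities for a hierarchy of those relaxations appear in~\cite{TNS}, whose proof we have not been able to consult.

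\section{Background}

All metric spaces below are finite and nonempty, and we regard the metric $d_X$ as a function on $X^2$. A correspondence is a set $R\subset X\times Y$ that projects onto both factors, and
\begin{equation}\label{gh}
\dgh(X,Y)=\frac12\min_R\ \max_{(x,y),(x',y')\in R}|d_X(x,x')-d_Y(y,y')|.
\end{equation}

A rectangular matrix is \emph{stochastic} if its entries are nonnegative and its rows sum to $1$. We call it \emph{onto} if, in addition, its columns sum to at least $1$. The onto matrices with entries in $\{0,1\}$ are the matrices of surjections. A square onto matrix has all column sums equal to $1$. A product $MN$ of onto matrices is onto, since $MN\mathbf 1=\mathbf 1$ and $\mathbf 1^\top MN\ge\mathbf 1^\top N\ge\mathbf 1^\top$.

A matrix $K$ with rows indexed by $X^2$ and columns by $Y^2$ \emph{preserves the diagonal} if $K_{ii,jj'}=0$ whenever $j\ne j'$. This property also passes to products. Our matrices on pairs will come from Kronecker squares, $(A\otimes A)_{ii',jj'}=A_{ij}A_{i'j'}$.

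\section{Semidefinite relaxations and random matrices}

We first recall the programs of~\cite[Section~3]{VBBW}. Let $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_m\}$ with $n\ge m$, and put $\Gamma_{ij,i'j'}=|d_X(x_i,x_{i'})-d_Y(y_j,y_{j'})|$. The variable is a symmetric matrix
\[
\mathbf Z=\begin{bmatrix}\hat{\mathbf Z}&\mathbf z\\ \mathbf z^\top&1\end{bmatrix},
\]
whose first $nm$ rows and columns are indexed by the pairs $ij$. For a feasible set $\mathcal A$ and $1\le p<\infty$, the relaxed distances are
\begin{equation}\label{def}
\dpp(X,Y)=\frac12\min_{\mathbf Z\in\mathcal A}\Big(\frac1{n^2}\sum_{i,j,i',j'}\Gamma_{ij,i'j'}^p\,\mathbf Z_{ij,i'j'}\Big)^{1/p},
\qquad
\dinf(X,Y)=\frac12\min_{\mathbf Z\in\mathcal A}\ \max_{\mathbf Z_{ij,i'j'}\ne0}\Gamma_{ij,i'j'}.
\end{equation}
There are three choices of $\mathcal A$.
\begin{enumerate}
\item The set $\GH$ is defined by $\mathbf Z\succeq0$, $\ 0\le\mathbf Z\le1$, $\ \hat{\mathbf Z}\mathbf 1=n\mathbf z$, and, for all values of the free indices,
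\begin{align}
\sum_j\mathbf z_{ij}&\ge1, &\sum_{j,j'}\mathbf Z_{ij,i'j'}&\ge1,\label{rows}\\
\sum_i\mathbf z_{ij}&\ge1, &\sum_{i,i'}\mathbf Z_{ij,i'j'}&\ge1.\label{cols}
\end{align}
\item The set $\Sur\subset\GH$ also requires equality in~\eqref{rows}, $\operatorname{Trace}(\hat{\mathbf Z})=n$, and $\mathbf Z_{ij,ij'}=0$ for $j\ne j'$.
\item The set $\Reg\subset\Sur$, defined only for $n=m$, also requires equality in~\eqref{cols} and $\mathbf Z_{ij,i'j}=0$ for $i\ne i'$.\footnote{The subscript in this last condition is misprinted as $ij,ij'$ in~\cite{VBBW}.}
\end{enumerate}
When $|X|<|Y|$ the roles of the two spaces are exchanged. For these three sets we use different sizes only with $p=\infty$.

Let $A$ be a random real $n\times m$ matrix with finite second moments; its entries may be negative. Its \emph{moment matrix} is the matrix $\mathbf Z$ given by
\[
\mathbf z_{ij}=\E A_{ij},\qquad \mathbf Z_{ij,i'j'}=\E[A_{ij}A_{i'j'}]=\E[A\otimes A]_{ii',jj'}.
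\]
Every moment matrix is positive semidefinite. Conversely, every $\mathbf Z\succeq0$ is the moment matrix of a Gaussian $A$, with mean $\mathbf z$ and covariance $\hat{\mathbf Z}-\mathbf z\mathbf z^\top\succeq0$. We may therefore minimize over random matrices in~\eqref{def}, and we write $A\in\mathcal A$ when the moment matrix of $A$ lies in $\mathcal A$.

\begin{lemma}\label{moments}
We have $A\in\GH$ if and only if $\E A$ and $\E[A\otimes A]$ are onto. We have $A\in\Sur$ if and only if, in addition, $\E[A\otimes A]$ preserves the diagonal. If $n=m$, then $\Reg=\Sur$.
\end{lemma}

\begin{proof}
The sums in~\eqref{rows} and~\eqref{cols} are the row sums and the column sums of $\E A$ and $\E[A\otimes A]$. Put $s=\sum_{i,j}A_{ij}$. The entries of these two matrices add up to $\E s$ and $\E s^2$, and the constraint $\hat{\mathbf Z}\mathbf 1=n\mathbf z$ reads $\E[sA]=n\,\E A$.

If $A\in\GH$, then $\E s\ge n$ and $(\E s)^2\le\E s^2=n\,\E s$. Hence $\E s=n$ and $\E s^2=n^2$, so every row sum equals $1$ and both matrices are onto. Conversely, if both are onto, then their entries lie in $[0,1]$, and again $\E s=n$ and $\E s^2=n^2$. Thus $s=n$ almost surely, which gives the remaining constraint $\E[sA]=n\,\E A$.

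The zero pattern in $\Sur$ says that $\E[A\otimes A]$ preserves the diagonal. For $A\in\GH$ it makes the $n$ rows $ii$ put their entire mass $n$ in the columns $jj$, which is the trace condition. If $n=m$, all column sums equal $1$, so the $n$ columns $jj$ receive nothing from the other rows. These are the extra conditions in $\Reg$.
\end{proof}

Finally, choose $\xi\in X^2$ uniformly, and draw $\eta\in Y^2$ from row $\xi$ of the stochastic matrix $\E[A\otimes A]$. The joint probabilities are the numbers $\mathbf Z_{ij,i'j'}/n^2$, so~\eqref{def} becomes
\begin{equation}\label{cost}
2\,\dpp(X,Y)=\min_{A\in\mathcal A}\|d_X(\xi)-d_Y(\eta)\|_p\qquad(1\le p\le\infty),
\end{equation}
where $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

\section{Metric properties of the relaxed distances}

We now prove the triangle inequality, show that its hypothesis on the sizes is needed, and then remove that hypothesis by changing the constraints.

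\subsection{Pseudometrics}

Write $\mathcal G_n$ for the metric spaces with $n$ points and $\mathcal G_{<\infty}$ for all finite ones. The identity matrix gives $\dpp(X,X)=0$. The distances are symmetric: for different sizes this is the definition, and for equal sizes the constraints of $\GH$ and of $\Reg=\Sur$ treat the two spaces alike. The next theorem therefore makes $\dpp$ a pseudometric on $\mathcal G_n$ for every $1\le p\le\infty$.

\begin{theorem}\label{triangle}
Let $\mathcal A$ be $\GH$, $\Sur$ or (for spaces of equal size) $\Reg$. Then
\[
\dpp(X,W)\le\dpp(X,Y)+\dpp(Y,W)
\]
in each of the following cases:
\begin{enumerate}
\item $X,Y,W\in\mathcal G_n$ and $1\le p<\infty$;
\item $X,Y,W\in\mathcal G_{<\infty}$, $\ p=\infty$, and $\min\{|X|,|W|\}\le|Y|\le\max\{|X|,|W|\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry assume $|X|\ge|Y|\ge|W|$. Take independent random matrices $A$ and $B$ that are optimal for $(X,Y)$ and $(Y,W)$. Since $(AB)\otimes(AB)=(A\otimes A)(B\otimes B)$, independence gives
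\begin{equation}\label{product}
\E[AB]=\E A\;\E B,\qquad \E[(AB)\otimes(AB)]=\E[A\otimes A]\;\E[B\otimes B].
\end{equation}
Being onto and preserving the diagonal pass to products, so $AB$ is feasible for $(X,W)$ by Lemma~\ref{moments}.

Start a Markov chain at a uniform $\xi\in X^2$, move to $\eta\in Y^2$ using $\E[A\otimes A]$, and then to $\zeta\in W^2$ using $\E[B\otimes B]$. By~\eqref{product}, $(\xi,\zeta)$ is the pair that~\eqref{cost} associates with $AB$. Hence
\[
2\,\dpp(X,W)\le\|d_X(\xi)-d_W(\zeta)\|_p\le\|d_X(\xi)-d_Y(\eta)\|_p+\|d_Y(\eta)-d_W(\zeta)\|_p .
\]
The first term on the right is $2\,\dpp(X,Y)$. The second is $2\,\dpp(Y,W)$ because $\E[A\otimes A]$ is onto: in case (a) this makes $\eta$ uniform, and in case (b) it gives $\eta$ full support, which is all that matters for $\|\cdot\|_\infty$.
\end{proof}

\begin{remark}\label{compare}
The proof in~\cite{VBBW} defines $\hat{\mathbf T}_{ik,i'k'}=\sum_{j,j'}\mathbf Z_{ij,i'j'}\mathbf V_{jk,j'k'}$ from two optimal solutions and leaves the linear constraints to the reader. It proves $\hat{\mathbf T}\succeq0$ with tensor products of Gram vectors, and adds a rank argument for the last row and column. It then estimates a sum over six indices for finite $p$, and argues separately for $p=\infty$. Above, the whole composite is a moment matrix, so its semidefiniteness needs no verification. Equation~\eqref{product} handles every linear constraint, and one inequality handles every $p$.

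That proof also passes through the inequality $\dpp(X,W)^p\le\dpp(X,Y)^p+\dpp(Y,W)^p$ \cite[(4.3)]{VBBW}, which is false for $p>1$. Two-point spaces of diameters $a$ and $b$ have $\tilde d_{\Reg,p}=2^{-1-1/p}|a-b|$, so the diameters $1,2,3$ would give $2^p\le2$. Minkowski's inequality replaces this step.
\end{remark}

\subsection{Spaces of different sizes}

The condition on the sizes in Theorem~\ref{triangle}(b) is automatic for $\Reg$. It is also automatic for $\Sur$ if one regards $\tilde d_{\Sur,\infty}(X,Y)$ as defined only when $|X|\ge|Y|$. For $\GH$, and for $\Sur$ as a symmetric function on $\mathcal G_{<\infty}$, it cannot be omitted.

\begin{proposition}\label{sharp}
Let $n\ge l\ge4$ and $m\ge3$, and suppose that $m<l$ or $m>n$. There are sets $X,Y,W\subset\mathbb R$ of sizes $n,m,l$ such that, for both $\mathcal A=\GH$ and $\mathcal A=\Sur$,
\[
\dinf(X,Y)\le1,\qquad\dinf(Y,W)\le1,\qquad\dinf(X,W)\ge4 .
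\]
Moreover, $\dgh(X,W)\le1$.
\end{proposition}

\begin{proof}
For $a,b\ge1$, let $S(a,b)$ consist of three clusters: $a$ points of $[0,1]$, $b$ points of $[30,31]$, and the point $40$. If $a\ge a'$ and $b\ge b'$, some surjection $S(a,b)\to S(a',b')$ moves each point by at most $1$, and so changes each distance by at most $2$. Its matrix lies in $\Sur\subset\GH$, and therefore $\dinf(S(a,b),S(a',b'))\le1$. This gives the first two bounds for
\[
X=S(n-2,1),\qquad W=S(l-3,2),\qquad
Y=\begin{cases}S(m-2,1)&\text{if }m<l,\\ S(m-3,2)&\text{if }m>n.\end{cases}
\]
Relating all points of $X$ and $W$ that lie in corresponding clusters gives $\dgh(X,W)\le1$.

Exactly two ordered pairs in $X$, and exactly four in $W$, have their distance in $[9,10]$. Let $A$ be feasible for $(X,W)$. By Lemma~\ref{moments}, those four columns of $\E[A\otimes A]$ have total mass at least $4$, while those two rows have total mass $2$. So one of the four columns has a positive entry in some other row. The distance belonging to that row is at most $1$ or at least $29$, so $\Gamma\ge8$ at that entry.
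\end{proof}

Thus, for three given sizes that are all at least four, the triangle inequality holds for all spaces of those sizes exactly when Theorem~\ref{triangle}(b) applies. We do not classify the remaining small sizes. The case $n=l$ also shows that the bound $\tilde d_{\GH,\infty}\le\dgh$ stated in \cite[Section~4.4]{VBBW} fails on $\mathcal G_n$ for $n\ge4$.

\subsection{Extension to all finite metric spaces}

By the last observation, no pseudometric on $\mathcal G_{<\infty}$ can both agree with $\tilde d_{\GH,\infty}$ on each $\mathcal G_n$ and be a lower bound for $\dgh$. Either property alone can be obtained by changing the conditions on the column sums. For arbitrary $n$ and $m$, consider the random $n\times m$ matrices $A$ for which $\E A$ and $\E[A\otimes A]$ are stochastic. Let $\Unif$ consist of those for which each of these two matrices has constant column sums. Let $\Map$ consist of those for which $\E[A\otimes A]$ preserves the diagonal. Both classes are described by linear conditions on $\mathbf Z\succeq0$. Define $\tilde d_{\Unif,p}$ and $\tilde d_{\Map,\infty}$ by~\eqref{cost}, this time without exchanging the spaces when $n<m$.

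\begin{corollary}\label{repair}
The following are pseudometrics on $\mathcal G_{<\infty}$:
\begin{enumerate}
\item $\tilde d_{\Unif,p}$ for $1\le p\le\infty$, which agrees with $\tilde d_{\GH,p}$ on each $\mathcal G_n$;
\item $\max\{\tilde d_{\Map,\infty}(X,Y),\tilde d_{\Map,\infty}(Y,X)\}$, which is at most $\dgh(X,Y)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The class $\Unif$ contains the matrix with all entries $1/m$, and $\Map$ contains the matrix of every map. Both contain the identity matrices, and by~\eqref{product} both are closed under independent products. The proof of Theorem~\ref{triangle} now applies to all sizes. For $\Unif$, the pair $\eta$ is always uniform. For $\Map$, we have $\|d_Y(\eta)-d_W(\zeta)\|_\infty\le2\,\tilde d_{\Map,\infty}(Y,W)$ whatever the law of $\eta$, and the triangle inequality passes to the maximum of the two directions.

In (a), symmetry follows by replacing $A$ with $\frac mnA^\top$, which lies in $\Unif$ and exchanges $\xi$ and $\eta$. When $n=m$, Lemma~\ref{moments} gives $\Unif=\GH$. In (b), the bound holds because every correspondence in~\eqref{gh} contains the graph of a map in each direction.
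\end{proof}

\begin{remark}
The row and column sums of $A\in\Unif$ have variance zero. So, after rescaling $A$ by $1/n$, the program in (a) is the Gromov-Wasserstein relaxation of~\cite{CNKS} with uniform weights, and we claim no novelty for it. The nonrandom members of $\Map$ are exactly the matrices of maps, so (b) is a relaxation of M\'emoli's modified Gromov-Hausdorff distance~\cite{Mem12}.
\end{remark}

\end{document}
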